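# Exact risk of kernel density estimators with predictable bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multivariate density, or one of its derivatives, is estimated at a point from i.i.d. observations by means of a fixed compactly supported kernel of order $\nu$. Each observation receives its own bandwidth, which may be any function of the earlier observations not exceeding a small constant. The density is smooth, and its value and leading bias coefficient are bounded away from zero.

For bandwidths that stabilize, the best mean square error is known to be that of the optimal non-random bandwidth. We show that without stabilization it is asymptotically $\kappa$ times this value. The factor $\kappa$ depends only on the dimension and on the orders of the kernel and the derivative. It is determined by a first-order differential equation and satisfies the sharp bounds $1/2<\kappa<1$. An adaptive feedback rule attains it. No asymptotically normal estimator of this form improves on the classical constant.

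The exact constant is also found for every power loss $|\cdot|^q$. It is positive for $q\ge1$ and zero for $0<q<1$.

## 1. INTRODUCTION

Let $\varepsilon_1,\varepsilon_2,\dots$ have a density $f$ on $\mathbb R^m$, and let $a$ be a multi-index of order $\alpha\ge0$. We study estimators of $\vartheta=f^{(a)}(x)$ of the form

$$\hat\vartheta_n=\frac1n\sum_{i=1}^n\xi_i(h_i),\qquad \xi_i(h)=\frac1{h^{m+\alpha}}K^{(a)}\Big(\frac{x-\varepsilon_i}{h}\Big).\tag{1}$$

The bandwidth $h_i=h_{i,n}$ is *predictable*: it is chosen before $\varepsilon_i$ is seen.

For a common non-random bandwidth, balancing bias and variance gives the classical constant in the mean square error (MSE), see Bartlett (1963). Woodroofe (1970), Krieger and Pickands (1981) and Abramson (1982) showed that an estimated bandwidth can match the optimal one at a point. Hall (1993) studied how the pilot estimators affect such rules, and met cases in which the bandwidth remains random in the limit.

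Estimators with one bandwidth per observation go back to Wolverton and Wagner (1969). Hall and Patil (1994) studied their efficiency, and Comte and Marie (2019) selected among non-random bandwidth sequences. Lam, Zhang and Zhang (2019) optimized non-random tuning sequences and weights for general biased estimators.

The closest work is Vasiliev (2008). He considers (1) with $h_i=v_ns_{i-1}$, where the adapted factors $s_i$ converge, in an averaged sense, to a non-random limit. His theorem states that the classical constant is the sharp minimax bound in this class and that a plug-in rule attains it.

A predictable bandwidth can, however, do more than estimate the optimal one. It can react to the error already accumulated in the sum (1). We therefore ask: *what is the best risk of (1) over all predictable bandwidths?*

We answer this question for independent observations and bandwidths below a small constant. The classical constant remains a lower bound for all asymptotically normal estimators (1), with no structural assumption on the bandwidths (Theorem 4.1). It is never the overall optimum. We find that optimum for every power loss and attain it adaptively (Theorem 5.1). Feedback always reduces the asymptotic MSE, but never by as much as one half (Theorem 6.1).

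The proofs use the verification method of stochastic control, see Fleming and Soner (1993). Telescoping a solution of a Bellman equation along a discrete sum is a familiar device, see for example Peng (2008). Other problems of variance control were solved by McNamara (1983) and Clark (2013). Here the controls are unbounded, very small bandwidths produce large jumps, and the controlled state involves the unknown $\vartheta$.

As in Vasiliev (2008), optimality is meant within the family (1) with a given kernel. Kernels of higher order converge faster on the same class of densities, and we use one as a pilot.

## 2. PROBLEM SETTING

Let $\{\mathcal F_i\}_{i\ge0}$ be a filtration. Each $\varepsilon_i$ has density $f$, is $\mathcal F_i$-measurable, and is independent of $\mathcal F_{i-1}$. Fix $x$, $a$ and an integer $\nu\ge1$, and put

$$d=m+2\alpha,\quad N=d+2\nu,\quad r=\frac d\nu,\quad \gamma=\frac2{r+2},\quad \beta=\frac{r+1}{r+2},\quad k=\frac{r+2}{r}.$$

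We write $s\wedge t=\min(s,t)$ and $y_+=\max(y,0)$. The letters $c,C$ denote positive constants that may change from line to line.

The kernel $K$ is compactly supported and $\alpha$ times continuously differentiable. It satisfies $\int K=1$ and $\int y^bK(y)\,dy=0$ for $0<|b|<\nu$. Put

$$L=\int (K^{(a)})^2>0,\qquad \omega_f=(-1)^\nu\sum_{|b|=\nu}\frac{f^{(a+b)}(x)}{b!}\int y^bK(y)\,dy .$$

**Definition 2.1.** Let $c_0,C_0>0$, and let $\Delta\ge0$ be bounded, with $\Delta(t)\to0$ as $t\to0$. The class $\Sigma^*$ consists of the densities $f\in C^{\alpha+\nu}(\mathbb R^m)$ such that

$$|f^{(b)}(y)-f^{(b)}(x)|\le\Delta(\|y-x\|)\qquad(|b|=\alpha+\nu,\ y\in\mathbb R^m),$$

$$|f^{(b)}(x)|\le C_0\quad(|b|\le\alpha+\nu),\qquad f(x)\ge c_0,\qquad \omega_f^2\ge c_0 .$$

We assume that $\Sigma^*$ is not empty.

**Lemma 2.1.** *As $h\to0$, uniformly on $\Sigma^*$,*

$$\mathsf E_f\xi_1(h)-\vartheta=\omega_fh^\nu(1+o(1)),\qquad \operatorname{Var}_f\xi_1(h)=Lf(x)h^{-d}(1+o(1)).\tag{2}$$

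*There is $h_*\in(0,1]$ such that, for all $h\le h_*$ and $f\in\Sigma^*$,*

$$\frac{\mathsf E_f\xi_1(h)-\vartheta}{\omega_f}\ge\frac{h^\nu}2,\qquad \mathsf P_f\big(|\xi_1(h)-\vartheta|\ge ch^{-m-\alpha}\big)\ge ch^m.\tag{3}$$

*Proof.* We have

$$\mathsf E_f\xi_1(h)=\int K(y)f^{(a)}(x-hy)\,dy,\qquad \mathsf E_f\xi_1^2(h)=h^{-d}\int K^{(a)}(y)^2f(x-hy)\,dy.$$

Taylor's formula gives (2), and hence the first part of (3). For the second part, note that $|K^{(a)}|$ is bounded away from zero on some ball, that $f\ge c_0/2$ on a fixed neighbourhood of $x$, and that $|\vartheta|\le C_0$. ∎

**Definition 2.2.** The class $\mathcal P_n$ consists of all rules $\mathbf h=(h_1,\dots,h_n)$ in which $h_i$ is $\mathcal F_{i-1}$-measurable with values in $(0,h_*]$.

Introduce the units of bandwidth and of error, and the normalized partial errors:

$$\ell_n=\Big(\frac{Lf(x)}{n\omega_f^2}\Big)^{1/N},\qquad \rho_n=\omega_f\ell_n^\nu,\qquad Y_j=\sum_{i\le j}\frac{\xi_i(h_i)-\vartheta}{n\rho_n}.\tag{4}$$

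Thus $Y_n=(\hat\vartheta_n-\vartheta)/\rho_n$. The unit $\rho_n$ has the sign of $\omega_f$, and $\rho_n^2=Lf(x)/(n\ell_n^d)\asymp n^{-\gamma}$.

By (2), the constant bandwidth $\ell_nv^{1/\nu}$ gives $\mathsf E_fY_n^2\to v^2+v^{-r}$. The minimum over $v>0$ is

$$D=\gamma^{-\gamma}(1-\gamma)^{-(1-\gamma)}.$$

The classical optimal MSE is therefore $D\rho_n^2=c_f^{opt}n^{-\gamma}$, where $c_f^{opt}=D(Lf(x))^\gamma(\omega_f^2)^{1-\gamma}$. This is the constant of Vasiliev (2008), written for the kernel $K$.

To describe the new constants, fix $q\ge1$ and consider the equation

$$ku'(z)=q-1-\frac2r\,g(z)\,u(z)^{r+1},\qquad g(z)=z+ku(z).\tag{5}$$

By Lemma 3.1 it has exactly one solution on $\mathbb R$ with $u>0$ and $g>0$. Define

$$\Lambda_q=\exp\Big\{q\int_0^\infty\Big(\frac1{1+z}-\frac1{g(z)}\Big)dz\Big\}\quad(q\ge1),\qquad \Lambda_q=0\quad(0<q<1).\tag{6}$$

Theorem 5.1 establishes that, for every $q>0$,

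$$\lim_{n\to\infty}\ \inf_{\mathbf h\in\mathcal P_n}\ \sup_{f\in\Sigma^*}\ \mathsf E_f\Big|\frac{\hat\vartheta_n-\vartheta}{\rho_n}\Big|^q=\Lambda_q.\tag{7}$$

In particular,

$$\lim_{n\to\infty}\ \inf_{\mathbf h\in\mathcal P_n}\ \sup_{f\in\Sigma^*}\ (c_f^{opt})^{-1}n^{2\nu/N}\,\mathsf E_f(\hat\vartheta_n-\vartheta)^2=\kappa(r):=\frac{\Lambda_2}D.\tag{8}$$

## 3. THE BELLMAN FUNCTION

With $v=(h/\ell_n)^\nu$ as the control, the process $Y$ resembles the diffusion $dX=v\,dt+v^{-r/2}dW$. Its drift is always positive. A negative error can thus be removed at the end by a large bandwidth, while a positive error cannot. This suggests solving the control problem with terminal loss $y_+^q$. Throughout this section $q\ge1$.

**Lemma 3.1.** *Equation (5) has a unique solution on $\mathbb R$ with $u>0$ and $g>0$. Moreover:*

1°. *$g(z)\to0$ as $z\to-\infty$, and $u$ is bounded on $[0,\infty)$;*

2°. *$u(z)+u(z)^{-r/2}\le C(1+|z|)$;*

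3°. *if $q=1$, then $ku^{-r}\ge g^2$.*

*Proof.* While $u>0$ and $g\ge0$, equation (5) gives

$$g'=q-\frac2r\,gu^{r+1},\qquad ku'\le q-1,\qquad (ku^{-r})'\le2g,\tag{9}$$

with equality in the last relation if $q=1$. Hence, as $z$ increases, $g$ cannot return to zero, and $u$ can neither blow up nor vanish. A solution starting with $u>0$, $g\ge0$ therefore continues for all larger $z$, with $u,g>0$.

Let $u_j$ be the solution with $u_j(-kj)=j$, so that $g_j(-kj)=0$. Solutions do not cross, so $u_j$ increases with $j$. On $[-kj,0)$ we have

$$g_j(z)<B(z):=\frac{qr}2\Big(\frac k{|z|}\Big)^{r+1}.$$

Indeed, at a first point of contact the inequality $u_j>|z|/k$ would give $g_j'<0<B'$. So $u_j$ converges on $(-\infty,0)$ to a solution with $0<g\le B$, and this solution continues to $\mathbb R$.

If $u<\tilde u$ were two such solutions on $\mathbb R$, then $w=\tilde u-u$ would satisfy

$$kw'\le-\frac2r(\tilde g-g)\tilde u^{r+1}\le-\frac{2k}r\,w^{r+2}.$$

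Then $(w^{-r-1})'\ge2(r+1)/r$ on all of $\mathbb R$, which is impossible for a positive function.

The bound $g\le B$ gives the first part of 1°. For $z\ge0$ we have $ku'\le q-1-(2k/r)u^{r+2}$, which gives the second. Assertion 2° follows from 1° and (9), since $u\to\infty$ at $-\infty$. If $q=1$, then $(ku^{-r}-g^2)'=2g(1-g')>0$, and $ku^{-r}-g^2\to0$ at $-\infty$. This proves 3°. ∎

By 1° the integral in (6) converges, so $0<\Lambda_q<\infty$. For $\tau>0$, which stands for the remaining time, define

$$\phi(z)=\Lambda_q\exp\int_0^z\frac{q\,dt}{g(t)},\qquad V(\tau,y)=\tau^{q\beta}\phi(y\tau^{-\beta}),\qquad U(\tau,y)=\tau^{\beta-1}u(y\tau^{-\beta}),$$

$$\mathcal L_vG=-G_\tau+vG_y+\tfrac12v^{-r}G_{yy}.$$

**Lemma 3.2.** *The function $V$ is smooth, $V(1,0)=\Lambda_q$, $V_y>0$, $V_{yy}>0$ and $V\ge y_+^q$. Further,*

$$\mathcal L_vV\ge0\quad\text{for all }v>0,\qquad \mathcal L_UV=0.\tag{10}$$

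*For each $\eta>0$ there are $\delta\in(0,1)$ and $R>0$ such that*

$$V(\tau,y)\le(1+\eta)y_+^q+\eta\qquad\text{if }\tau\le\delta,\text{ or if }\tau\le2\text{ and }|y|\ge R.\tag{11}$$

*Proof.* From $\phi'=q\phi/g$ and (9) we get $q\phi-z\phi'=ku\phi'$ and $\phi''=(2/r)u^{r+1}\phi'$. Hence

$$V_\tau=(1+1/r)UV_y,\qquad V_{yy}=(2/r)U^{r+1}V_y.$$

For $v=sU$ this gives

$$\mathcal L_vV=UV_y\,\big(s+s^{-r}/r-1-1/r\big).$$

The bracket is nonnegative and vanishes at $s=1$, which proves (10).

By (6), $\phi(z)/z^q\to1$ as $z\to\infty$. This ratio decreases on $(0,\infty)$ because $g>z$, so $\phi\ge z_+^q$. By Lemma 3.1, $\phi(-\infty)=0$. These limits give the second case of (11). They also give $\phi(z)\le(1+\eta)z_+^q+C_\eta$, from which the first case follows. ∎

## 4. LOWER BOUNDS FOR THE RISK

For a non-random $h$, put $v=(h/\ell_n)^\nu$ and $\chi=(\xi_1(h)-\vartheta)/(n\rho_n)$. By (2), uniformly in $f\in\Sigma^*$ and in $v$ from a compact subset of $(0,\infty)$,

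$$n\mathsf E_f\chi=v+o(1),\qquad n\mathsf E_f\chi^2=v^{-r}+o(1),\qquad |\chi|\le Cn^{-(\alpha+\nu)/N}.\tag{12}$$

Let $G$ be $C^2$ near a compact set $Q$. For such $v$, Taylor's formula gives, uniformly on $Q$,

$$n\big[\mathsf E_fG(\tau-1/n,y+\chi)-G(\tau,y)\big]=\mathcal L_vG(\tau,y)+o(1).\tag{13}$$

Extreme bandwidths are handled by (3), which gives for *every* $h\le h_*$

$$n\mathsf E_f\chi\ge\frac v2,\qquad n\mathsf E_f(\chi^2\wedge|\chi|)\ge c\Big(\frac{h^{-d}}{n\rho_n^2}\wedge\frac{h^{-\alpha}}{|\rho_n|}\Big)\ge c\,\big(v^{-r}\wedge n^{\nu/N}\big).\tag{14}$$

By independence, these relations apply conditionally to the increments of $Y$ under any rule in $\mathcal P_n$. In particular, Jensen's inequality gives

$$\mathsf E_f\psi(Y_T)\le\mathsf E_f\psi(Y_n)\tag{15}$$

for every stopping time $T\le n$ and every convex nondecreasing $\psi\ge0$. Here and below, expectations of nonnegative variables may be infinite.

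**Lemma 4.1.** *Let $\delta,R>0$ and $Q=[\delta,1+\delta]\times[-R,R]$. Let $G\ge0$ on $(0,\infty)\times\mathbb R$ be convex in $y$ and $C^2$ near $Q$. Suppose that on $Q$ we have $G_y>0$, $G_{yy}>0$, and $\mathcal L_vG\ge0$ for all $v>0$. Put $T=n\wedge\min\{j:|Y_j|\ge R\}$. Then, uniformly in $f\in\Sigma^*$ and $\mathbf h\in\mathcal P_n$,*

$$\mathsf E_fG(1+\delta-T/n,Y_T)\ge G(1+\delta,0)-o(1).$$

*Proof.* Let $(\tau,y)$ and $(\tau-1/n,y)$ lie in $Q$. Since $G_{yy}\ge c$ near $Q$ and $G$ is convex in $y$, for all real $t$

$$G(\tau-1/n,y+t)\ge G(\tau,y)-C/n+G_y(\tau-1/n,y)\,t+c\,(t^2\wedge|t|).$$

By (14), the left side of (13) is then at least

$$-C+cv+c\,(v^{-r}\wedge n^{\nu/N}).$$

For a large fixed $M$ and all large $n$, this is nonnegative when $v\notin[1/M,M]$. When $v\in[1/M,M]$, relation (13) applies. So the left side of (13) is at least $-o(1)$, uniformly in all $h\le h_*$. Apply this conditionally at each step before $T$ and sum. ∎

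**Theorem 4.1.**

1°. *For $q\ge1$,*

$$\liminf_{n\to\infty}\ \inf_{f\in\Sigma^*}\ \inf_{\mathbf h\in\mathcal P_n}\mathsf E_f(Y_n)_+^q\ge\Lambda_q .$$

2°. *Fix $f\in\Sigma^*$ and a sequence of rules in $\mathcal P_n$ under which $Y_n$ converges in law to $\mathcal N(\mu,\sigma^2)$, $\sigma\ge0$. Then*

$$\liminf_{n\to\infty}n^{2\nu/N}\mathsf E_f(\hat\vartheta_n-\vartheta)^2\ge c_f^{opt}.$$

*If the variables $(Y_n)_+$ are uniformly integrable, then $\sigma>0$ and $\mu\ge\sigma^{-2/r}$.*

The last inequality says that a non-random bandwidth achieves the same limiting variance with no larger bias.

*Proof.* 1°. Take $\delta,R$ as in (11) and apply Lemma 4.1 to $V$. By (11) and (15),

$$\Lambda_q\le V(1+\delta,0)\le(1+\eta)\mathsf E_f(Y_n)_+^q+\eta+o(1).$$

Let $n\to\infty$ and then $\eta\to0$.

2°. Assume uniform integrability first. For $\theta>0$ put $H=\min_{v>0}(\theta v+\theta^2v^{-r}/2)$. Let $\psi(y)=e^{\theta y}$ for $y\le R+1$, continued by its tangent line beyond that point. Lemma 4.1 applies to $G=e^{H(\tau-1)}\psi(y)$ with $\delta=1$, and gives

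$$e^H-o(1)\le\mathsf E_fe^{H(1-T/n)}\psi(Y_T).$$

If $T<n$, then $|Y_T|\ge R$, so $\psi(Y_T)\le e^{-\theta R}+(2\psi(Y_T)-e^{\theta R})_+$. By (15),

$$e^H-o(1)\le\mathsf E_f\psi(Y_n)+e^H\big[e^{-\theta R}+\mathsf E_f(2\psi(Y_n)-e^{\theta R})_+\big].$$

Both integrands are bounded by $C_R(1+(Y_n)_+)$, so we may pass to the limit in $n$. Then use $\psi(y)\le e^{\theta y}$ and let $R\to\infty$. The result is $H\le\theta\mu+\theta^2\sigma^2/2$, that is,

$$\mu+t\sigma^2\ge\min_{v>0}(v+tv^{-r})\qquad\text{for all }t>0.$$

The right side is unbounded in $t$, so $\sigma>0$. Put $v_0=\sigma^{-2/r}$ and $t=v_0^{r+1}/r$. The minimum is then attained at $v_0$, and we obtain $\mu\ge v_0$.

In general, if $\liminf\mathsf E_fY_n^2$ is finite, uniform integrability holds along a subsequence attaining it. The same argument and Fatou's lemma give

$$\liminf\mathsf E_fY_n^2\ge\mu^2+\sigma^2\ge v_0^2+v_0^{-r}\ge D.\qquad∎$$

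**Remark 4.1.** The rules in Theorem 4.1 may depend on $f$, and some upper bound on their bandwidths is necessary. If $\alpha=0$ and $\omega_f>0$, the bias is positive for small $h$ and tends to $-f(x)$ as $h\to\infty$. It therefore vanishes at some fixed $h$. Such bandwidths are studied by Hazelton (1998) and Sain and Scott (2002).

## 5. CONSTRUCTION OF OPTIMAL BANDWIDTHS

Fix $q\ge1$ and parameters $\delta,\lambda\in(0,1/4)$, $R\ge1$. For large $n$ put

$$n_0=\lceil\lambda n\rceil,\qquad n_1=\lfloor(1-\delta)n\rfloor,\qquad \tau_j=1-j/n.$$

We write $o_*(1)$ for a quantity with a non-random bound, independent of $f\in\Sigma^*$, whose upper limit in $n$ tends to zero as $\lambda\to0$. Here $q,\delta,R$ are held fixed.

### 5.1 Pilot estimators

For $i\le n_0$ take $h_i=n^{-1/N}$. Let $K_0$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\nu$. The pilots are ordinary kernel estimators based on $K_0$ and $\varepsilon_1,\dots,\varepsilon_{n_0}$.

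First estimate $f(x)$ and the derivatives of order $\alpha+\nu$ with bandwidth $n^{-1/(2N)}$. The biases are $o(1)$ and the variances are $O(\lambda^{-1}n^{-1/2})$, uniformly on $\Sigma^*$. Project the estimate of $f(x)$ onto $[c_0,C_0]$. Project the resulting estimate of $\omega_f$ onto $\{w:c_0\le w^2\le C_1\}$, where $C_1$ bounds $\omega_f^2$ on $\Sigma^*$.

Substitution in (4) gives $\hat\ell$ and $\hat\rho$. The ratios $\hat\ell/\ell_n$ and $\hat\rho/\rho_n$ tend to one in probability, uniformly in $f$. Their absolute values always lie between two positive constants.

Next let $\tilde\vartheta$ estimate $\vartheta$ with bandwidth $\lambda^{-2/d}n^{-1/N}$. For fixed $\lambda$ its bias is $o(n^{-\nu/N})$, because the moments of $K_0$ of order $\nu$ vanish and $\Delta(t)\to0$. For large $n$ its variance is at most $C\lambda n^{-2\nu/N}$. Put $e=(\vartheta-\tilde\vartheta)/\hat\rho$. Using (12) for $Y_{n_0}$, we get

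$$\mathsf E_f(e^2+Y_{n_0}^2)\le C\lambda+o(1).$$

Hence the event

$$A=\big\{|\hat\ell/\ell_n-1|+|\hat\rho/\rho_n-1|+|e|+|Y_{n_0}|\le\lambda^{1/4}\big\}\in\mathcal F_{n_0}$$

satisfies $\mathsf P_f(A^c)=o_*(1)$.

### 5.2 The feedback rule

For $j\ge n_0$ define the observable state and its stopping time:

$$X_j=\sum_{n_0<i\le j}\frac{\xi_i(h_i)-\tilde\vartheta}{n\hat\rho},\qquad T=n_1\wedge\min\{j\ge n_0:|X_j|\ge R\}.$$

The bandwidths are defined recursively by

$$h_{j+1}=\hat\ell\,v_j^{1/\nu},\qquad v_j=\begin{cases}U(\tau_j,X_j),&n_0\le j<T,\\[2pt] v^*:=\max\Big\{\tau_T^{\beta-1},\ \dfrac{(-X_T)\wedge(R+1)}{\tau_T}\Big\},&T\le j<n.\end{cases}\tag{16}$$

The first line follows the Bellman control, and the second removes a negative error.

All $v_j$ lie in a compact subset of $(0,\infty)$ that does not depend on $\lambda$ or $n$, and so do all $n^{1/N}h_i$. In particular, the rule belongs to $\mathcal P_n$ for large $n$.

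We use the following case of Theorem 21.1 of Burkholder (1973). If martingale differences are bounded by $b$ and their conditional variances sum to at most $s^2$, then their sum has $L^p$ norm at most $C_p(s+b)$ for each $p\ge1$. Together with (12), this bounds every moment of $Y_n$ for large $n$, uniformly in $\lambda$ and $f$. The Cauchy–Schwarz inequality then gives

$$\mathsf E_f(|Y_n|^p;A^c)=o_*(1)\qquad\text{for every }p>0.\tag{17}$$

Since $Y_n=Y_{n_0}+(\hat\rho/\rho_n)(X_n-\tau_{n_0}e)$, we also have

$$|Y_n|\le(1+o_*(1))|X_n|+o_*(1)\qquad\text{on }A.\tag{18}$$

**Lemma 5.1.**

1°. *If $G\ge0$ is $C^2$ on $(0,\infty)\times\mathbb R$ and $\mathcal L_UG\le0$, then*

$$\mathsf E_f\big(G(\tau_T,X_T);A\big)\le G(1,0)+o_*(1).$$

2°. *On $A$, with a constant $C$ depending only on $q$,*

$$\mathsf E_f\big(|X_n|^q\mid\mathcal F_T\big)^{1/q}\le(1+C/R)(X_T)_++C(\delta^\beta+R^{-r/2})+o_*(1).$$

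*Proof.* We have

$$X_{j+1}-X_j=(\rho_n/\hat\rho)(Y_{j+1}-Y_j)+e/n,\qquad (h_{j+1}/\ell_n)^\nu=v_j(\hat\ell/\ell_n)^\nu.$$

On $A$, relations (12) and (13) therefore hold conditionally for the increments of $X$, with $v=v_j$ and with $o_*(1)$ in place of $o(1)$. Summing (13) over $n_0\le j<T$ proves 1°, since $G(\tau_{n_0},0)=G(1,0)+o_*(1)$.

On $A$ and for large $n$ we have $|X_T|\le R+1$. Given $\mathcal F_T$, the remaining increments are i.i.d. and uniformly small. Up to $o_*(1)$, the conditional mean and variance of $X_n$ are

$$X_T+\tau_Tv^*=(X_T+\tau_T^\beta)_+\qquad\text{and}\qquad \tau_T(v^*)^{-r}\le\tau_T^{2\beta}.$$

There are three cases.

- If $T=n_1$, then $\tau_T\le2\delta$.
- If $X_T\ge R$, then $\tau_T^\beta\le1\le X_T/R$.
- If $X_T\le-R$, then the displayed mean is zero and $v^*\ge R$, so the displayed variance is at most $R^{-r}$.

In each case Burkholder's inequality gives 2°. ∎

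### 5.3 Optimality of the adaptive estimators

**Theorem 5.1.**

1°. *Let $q\ge1$ and $M_n\to\infty$, and let a countable family of classes $\Sigma^*$ be given, differing in $\Delta,c_0,C_0$. There is one sequence of predictable data-driven rules, with $\max_ih_i\le M_nn^{-1/N}$ for large $n$, such that on each class of the family*

$$\lim_{n\to\infty}\sup_{f\in\Sigma^*}\big|\mathsf E_f|Y_n|^q-\Lambda_q\big|=0 .$$

2°. *For $q=1$ the rules can be chosen so that, in addition, $\sup_{f\in\Sigma^*}\mathsf E_f|Y_n|^p\to0$ on each class, for every $p\in(0,1)$.*

3°. *Equality (7) holds for every $q>0$, and so (8) holds.*

*Proof.* Consider one class first. Lemma 5.1, 1°, with $G=V\ge y_+^q$, gives

$$\mathsf E_f\big((X_T)_+^q;A\big)\le\Lambda_q+o_*(1).\tag{19}$$

Combining this with Lemma 5.1, 2°, relations (17) and (18), and Minkowski's inequality, we obtain

$$(\mathsf E_f|Y_n|^q)^{1/q}\le(1+C/R)\Lambda_q^{1/q}+C(\delta^\beta+R^{-r/2})+o_*(1).\tag{20}$$

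Now let $q=1$. By Lemma 3.1, 3°,

$$\frac{U^{-r}V_y^2}{V^2}=\frac{u^{-r}}{\tau g^2}\ge\frac1{k\tau}.$$

For $G=\tau^{-1/(8k)}V^{1/2}$, it follows from (10) that

$$\mathcal L_UG=G\Big(\frac1{8k\tau}-\frac{U^{-r}V_y^2}{8V^2}\Big)\le0 .$$

Use Lemma 5.1, 1°, with this $G$ on the event $\{T=n_1\}$, and use (19) on the event $\{X_T\ge R\}$. This gives

$$\mathsf E_f\big((X_T)_+^{1/2};A\big)\le(2\delta)^{1/(8k)}\Lambda_1^{1/2}+R^{-1/2}\Lambda_1+o_*(1).$$

By Lemma 5.1, 2°, the conditional Jensen inequality, (17) and (18),

$$\mathsf E_f|Y_n|^{1/2}\le C\big(\delta^{1/(8k)}+R^{-1/2}+\delta^{\beta/2}+R^{-r/4}\big)+o_*(1),\tag{21}$$

where $C$ depends only on $r$.

The first $j$ classes of the family lie in a single class of the same type. For that class choose $\delta$ small and $R$ large, and then $\lambda$ small. By (20) and (21), for all $n$ beyond some $N_j$, the rule (16) satisfies

$$\sup_f\mathsf E_f|Y_n|^q\le\Lambda_q+1/j,\qquad\text{and, if }q=1,\qquad \sup_f\mathsf E_f|Y_n|^{1/2}\le1/j.$$

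Increase $N_j$ so that $N_j>N_{j-1}$ and the bandwidths are at most $(M_nn^{-1/N})\wedge(1/j)$ for $n\ge N_j$. Use this rule for $N_j\le n<N_{j+1}$.

This gives the upper bound in 1°, and Theorem 4.1 gives the lower bound. Assertion 2° follows by Hölder's inequality from the bounds for the exponents $1/2$ and $1$. Assertion 3° follows from 1°, 2° and Theorem 4.1. ∎

**Remark 5.1.** Take $\Delta(t)=j(1+|\ln t|)^{-1/j}$ and $C_0=1/c_0=j$, for $j\ge1$. Then one sequence of rules is optimal for all the logarithmic moduli considered by Vasiliev (2008), without knowledge of their parameters or of $c_0,C_0$.

**Remark 5.2.** By Theorem 4.1, 1°, any sequence of rules attaining $\Lambda_q$, $q\ge1$, has $\mathsf E_f(-Y_n)_+^q\to0$. Optimal errors are thus asymptotically one-sided.

## 6. THE SIZE OF THE GAIN

Let $W$ be a standard Brownian motion.

**Theorem 6.1.**

1°. *For every $r>0$,*

$$\kappa(r)\le D^{-1}\inf_{v>0}\mathsf E(v+v^{-r/2}W_1)_+^2,\qquad \kappa(r)\ge e^{-\gamma}(1-\gamma)^{\gamma-1},\qquad \kappa(r)>\tfrac12\,4^{\gamma-1}D .$$

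2°. *We have $1/2<\kappa(r)<1$. Moreover, $\kappa(r)\to1/2$ as $r\to0$, and $\kappa(r)\to1$ as $r\to\infty$.*

*Proof.* Take $q=2$. By (10) and Itô's formula, $V(1+\delta-t,\,vt+v^{-r/2}W_t)$ is a local submartingale on $[0,1]$. It has an integrable majorant, since $V$ grows quadratically. Taking expectations and using (11) proves the upper bound in 1°.

For the lower bounds consider the equation

$$dX_t=U_t\,dt+U_t^{-r/2}dW_t,\qquad U_t=U(1-t,X_t),\qquad X_0=0.$$

On each interval $[0,t]$ with $t<1$, its coefficients are smooth and, by Lemma 3.1, of linear growth. It therefore has a strong solution with finite moments. By (10), $V(1-t,X_t)$ is a nonnegative local martingale, so $\mathsf E(X_t)_+^2\le\Lambda_2$.

Let $Z_t=Z_0+\int_0^t\zeta_s\,dW_s$ be a square integrable martingale with $Z\ge0$ and $\zeta\ge0$. Since $1-\gamma=\gamma r/2$, the weighted arithmetic–geometric mean inequality gives

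$$\sqrt{\Lambda_2\,\mathsf EZ_1^2}\ge\mathsf EX_tZ_t=\mathsf E\int_0^t(U_sZ_s+U_s^{-r/2}\zeta_s)\,ds\ge D\,\mathsf E\int_0^tZ_s^{1-\gamma}\zeta_s^\gamma\,ds .$$

Letting $t\uparrow1$, we obtain

$$\kappa\ge\frac{DJ^2}{\mathsf EZ_1^2},\qquad J=\mathsf E\int_0^1Z_s^{1-\gamma}\zeta_s^\gamma\,ds.\tag{22}$$

For $Z_t=\exp(\sqrt\gamma\,W_t-\gamma t/2)$ we have $J=\gamma^{\gamma/2}$ and $\mathsf EZ_1^2=e^\gamma$. This gives the first lower bound.

Next take $Z_1=(W_1)_+$. Then $Z_0=(2\pi)^{-1/2}$ and $\mathsf EZ_1^2=1/2$. Also $\zeta_t=\mathsf P(W_1>0\mid W_t)$, so $\mathsf E\zeta_t=1/2$. Itô's formula for $z\ln z$, localization and Jensen's inequality give

$$\mathsf E\int_0^1\frac{\zeta_t^2}{Z_t}\,dt\le2\,\mathsf EZ_1\ln\frac{Z_1}{Z_0}\le2Z_0\ln\frac{\mathsf EZ_1^2}{Z_0^2}=\sqrt{2/\pi}\,\ln\pi<1 .$$

By Hölder's inequality,

$$2^{\gamma-2}=\Big(\mathsf E\int_0^1\zeta_t\,dt\Big)^{2-\gamma}\le J\,\Big(\mathsf E\int_0^1\frac{\zeta_t^2}{Z_t}\,dt\Big)^{1-\gamma}<J.$$

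Now (22) gives the second lower bound.

To prove 2°, insert the minimizer of $v^2+v^{-r}$ in the upper bound. This gives $\kappa<1$. If $\gamma\le1/2$, then $\kappa\ge e^{-1/2}>1/2$. The function $\ln D-(1-\gamma)\ln4$ is concave in $\gamma$ and vanishes at $\gamma=1/2$ and $\gamma=1$. Hence $\kappa>1/2$ for $\gamma\ge1/2$ as well.

As $r\to\infty$ we have $\kappa\ge e^{-\gamma}\to1$. As $r\to0$ we have $D\to1$, and the upper bound with $v=r$ tends to $\mathsf E(W_1)_+^2=1/2$. ∎

**Example 6.1.** For a univariate density and a second-order kernel, $r=1/2$ and $\gamma=4/5$. Theorem 6.1, with $v=4^{-4/5}$ in the upper bound, gives $0.625<\kappa<0.774$. A numerical integration of (5), not used in any proof, gives $\kappa\approx0.75$.

**Example 6.2.** Let $r=1$, as for a bivariate density and a second-order kernel. The constant for absolute error is then

$$\Lambda_1=\Big(\frac94\Big)^{1/3}\Big(\frac{\operatorname{Ai}(t_1')}{\operatorname{Ai}'(t_1)}\Big)^2\approx0.7647,$$

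where $t_1$ and $t_1'$ are the largest zeros of the Airy function $\operatorname{Ai}$ and of its derivative.

To verify this, put, for $t>t_1$,

$$w=\frac{\operatorname{Ai}'}{\operatorname{Ai}},\qquad I(t)=\int_t^\infty\operatorname{Ai}^2=\operatorname{Ai}'(t)^2-t\operatorname{Ai}(t)^2,\qquad P=\frac I{\operatorname{Ai}^2}.$$

Then $w'=-P<0$ and $P'=-2wP-1$. Since $w$ decreases, the formula $P(t)=\int_0^\infty\exp\big(2\int_t^{t+s}w\big)ds$ shows that $P'<0$.

The curve $z=18^{1/3}w(t)$, $u=12^{-1/3}/P(t)$ covers all real $z$. Along it,

$$\frac d{dz}\frac1u=\frac23(z+3u)>0,$$

so it is the solution of (5) for $q=r=1$ given by Lemma 3.1. Further,

$$\frac{d\ln\phi'}{dt}=2u^2\frac{dz}{dt}=-\frac1P=\frac{I'}I.$$

Since $\phi'(+\infty)=1$, we get $\phi'=I(t)/I(t_1)$. The point $z=0$ corresponds to $t=t_1'$, and $\Lambda_1=\phi(0)=3u(0)\phi'(0)$ is the stated value.
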